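# Market Equilibrium from Sampled Buyers: Tight Bounds on the Nash Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** An allocation rule for a large market can be trained on sampled buyers, rescaled good by good until the market clears, and scored by its Nash Gap. We determine how many buyers such a method must see. With $m$ goods and CES utilities of exponent $\alpha\in[-\infty,1]$, the number of samples needed for expected Nash Gap $\varepsilon$ is
$$\Theta\Big(\min\Big\{\frac{(1+|\alpha|)\,m}{\varepsilon},\ \frac{m\log m}{\varepsilon^2}\Big\}\Big),$$
with absolute constants. The first upper bound extends to mixed and nested CES markets, and the second to all concave homogeneous utilities. Both are attained with one demand query per sample and no bounds on valuations. The lower bound holds for every learner, even with four-dimensional contexts. For strong complements it comes from the allocation alone, which is quadratically harder to learn than the prices. We also show that a large finite market can be solved approximately with about one demand query per buyer.

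## 1 Introduction

A market equilibrium prices a set of goods so that every buyer receives a favorite affordable bundle and supply meets demand. Standard algorithms visit every buyer many times, which is costly when there are millions of buyers.

Ma et al. [1] proposed to learn the equilibrium instead. Their method, MarketFCNet, trains an allocation network on sampled buyers. The trained network does not clear the market exactly, so they rescale the allocation of each good. They evaluate the result by the Nash Gap, the difference between the log welfare that the prices promise and the log welfare that the allocation delivers. In their experiments the accuracy barely depends on the number of buyers. They give no guarantee for the learned rule.

This paper asks what the accuracy does depend on. *How many sampled buyers does the best learner need to make the Nash Gap of its rescaled allocation at most $\varepsilon$?*

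The answer is governed by the rescaling step. After $N$ samples, the demand for a typical good is known to relative error about $\sqrt{m/N}$. Rescaling passes these errors to the buyers, who get slightly too much of some goods and too little of others. A buyer who can substitute loses only the square of the error. A buyer who needs goods in fixed proportions loses the largest of the $m$ errors. We prove that this picture gives the right order for the best learner, including the whole transition between the two cases.

Our contributions are as follows.

- We give a learner with expected Nash Gap $O((1+|\alpha|)m/N)$ for CES utilities. With other parameters, it has expected gap at most $\sqrt{8m\log m/N}$ for arbitrary concave homogeneous utilities.
- We prove matching lower bounds for all learners. They hold for the valuation and budget formulas used in the experiments of [1].
- We compute an explicit market-clearing allocation for $n$ buyers, with the same order of accuracy, from $n+2N$ individual demand queries.

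## 2 Related Works

**Algorithms for market equilibrium.** First-order methods [2] and tâtonnement [4, 5] use all buyers in each iteration. The block-coordinate proportional response of Nan, Gao and Kroer [3] updates one buyer at a time, but its error bound for linear markets scales as $n/(n+k)$ after $k$ updates. These guarantees require more passes over the market as the accuracy increases. Our method needs essentially one pass when $n$ is large.

**Learning markets from samples.** The closest market result is by Jalota and Ye [6]. For i.i.d. buyers with linear utilities, under assumptions on the distribution, they obtain average Eisenberg–Gale regret and average capacity violation $O(N^{-1/2})$ on the arriving buyers. We measure welfare on the whole population after exact clearing. For linear utilities we get the rate $m/N$, and we also cover complements.

Hsu et al. [7] and Teng and Wang [8] study learned prices for quasi-linear buyers. Teng and Wang replay a random price vector from a training run and analyze it by martingales. Our rule also mixes over the training run. A threshold of the form $\log m/\varepsilon^2$ is familiar from capacity requirements in online linear programming [9]. Liao, Gao and Kroer [10] sample goods and keep the buyers fixed. To our knowledge, no earlier work determines the sample complexity of the Nash Gap or its dependence on substitution.

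**Logarithmic loss.** Learning Leontief prices is stochastic portfolio selection. Stochastic first-order methods solve it with $\tilde O(m/\varepsilon^2)$ samples [11, 12], and exponential weights with $\tilde O(m/\varepsilon)$ samples [13]. These results control only the price part of the gap. Our price update is the Soft-Bayes update of Orseau, Lattimore and Legg [11], and we borrow their telescoping of $\sum_j\log p_j$. Our bound for general utilities is a short extension of their argument. The fast rate and the allocation lower bound need new arguments.

**Other tools.** Rescaling each good is the trading-post rule of Shapley and Shubik [14]. We also use soft truncation in the spirit of Catoni [15], a price floor as in fixed share [16], and polynomial averaging [17]. Our $\ell_r$ potential resembles those used in online load balancing [18].

## 3 Sampled Market Modelling

There are $m\ge2$ divisible goods. A buyer with context $b$ has a utility $u_b:\mathbb R_+^m\to\mathbb R_+$ that is concave, continuous, non-negative and homogeneous of degree one (CCNH), with $u_b(\mathbf 1)>0$. Such utilities are nondecreasing. Products, quotients, powers and logarithms of vectors are coordinatewise, and all maps are measurable.

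We normalize each supply, the total budget and each $u_b(\mathbf 1)$ to $1$. A market is then a distribution $\mu$ of contexts, weighted by budget. Prices lie in the probability simplex $\mathcal P$. Bundles are stated per unit of budget, so in a finite market buyer $i$ receives $B_i\,x(b_i)$. By homogeneity, these conventions do not change the Nash Gap.

Let $\tilde u_b(p)=\sup\{u_b(x):\langle p,x\rangle\le1\}$. For $p>0$, let $D_b(p)$ be a maximizer, with ties broken by any fixed rule. A *demand query* returns $D_b(p)$. Following [1], define
$$\mathrm{LNW}(x)=\mathbb E_{b\sim\mu}\log u_b(x(b)),\qquad \mathrm{LFW}(p)=\mathbb E_{b\sim\mu}\log\tilde u_b(p),\qquad \mathrm{NG}(x,p)=\mathrm{LFW}(p)-\mathrm{LNW}(x).$$

An *allocation rule* $x$ maps contexts to $\mathbb R_+^m$ and has a finite mean $Z=\mathbb E_b\,x(b)$. Its *projection* [1, Section 5.2] is $\tilde x=x/Z$, with $\tilde x_j\equiv1$ if $Z_j=0$. The projection clears the market, meaning that $\mathbb E_b\,\tilde x(b)=\mathbf 1$.

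Let $\mathrm{OPT}$ be the supremum of LNW over market-clearing rules. For $p>0$ we have $u_b(x)\le\langle p,x\rangle\tilde u_b(p)$. Jensen's inequality, and a limit for boundary prices, give
$$\mathrm{LNW}(\tilde x)\le \mathrm{OPT}\le \mathrm{LFW}(p).$$
The function $1/\tilde u_b(p)=\inf\{\langle p,x\rangle:u_b(x)\ge1\}$ is concave, so LFW is convex.

**Definition 1 (Sample complexity).** A *learner* receives $N$ independent buyers from $\mu$, with their utility functions, and outputs a rule $x$ and prices $p\in\mathcal P$. It may be randomized. For a class $\mathcal C$ of utilities, $N^*(\mathcal C,\varepsilon)$ is the least $N$ for which some learner achieves $\mathbb E\,\mathrm{NG}(\tilde x,p)\le\varepsilon$ in every market with utilities in $\mathcal C$.

With equal budgets this is the uniform sampler of [1]. Otherwise, rejection sampling simulates it with expected overhead equal to the ratio of the largest budget to the average budget.

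Let $\mathrm{CES}_\alpha$ consist of the utilities $\big(\sum_{j\in S}(v_jx_j)^\alpha\big)^{1/\alpha}$ with $\emptyset\neq S\subseteq[m]$ and $v_j>0$. The cases $\alpha=0$ and $\alpha=-\infty$ are Cobb–Douglas and Leontief utilities. Our upper bounds cover larger classes.

**Definition 2 (Order of complementarity).** For $2\le r<\infty$, put $a=r-1$. The class $\mathcal U_r$ consists of the CCNH utilities for which $z\mapsto u(z^{-1/a})^{-a}$ is concave on the positive orthant. The class $\mathcal U_\infty$ consists of all CCNH utilities.

**Proposition 1.** *Let $2\le r<\infty$. The class $\mathcal U_r$ contains every CES or nested CES utility whose exponents are all at least $1-r$. If $u\in\mathcal U_r$, $x$ is a demand at $p>0$, and $s=px$, then for all positive vectors $\tau$ and $q$,*
$$u(x/\tau)\ge\tilde u(p)\,\langle s,\tau^a\rangle^{-1/a},\tag{1}$$
$$\langle s,(q/p)^{a/r}\rangle\ge\big(\tilde u(p)/\tilde u(q)\big)^{a/r}.\tag{2}$$

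For CES utilities, membership in $\mathcal U_r$ thus follows from an elasticity of substitution of at least $1/r$. We can now state the main result.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $m\ge2$, $0<\varepsilon\le\varepsilon_0$, $\alpha\in[-\infty,1]$ and $r=\max\{2,1-\alpha\}$. Every class with $\mathrm{CES}_\alpha\subseteq\mathcal C\subseteq\mathcal U_r$ satisfies*
$$N^*(\mathcal C,\varepsilon)=\Theta\Big(\min\Big\{\frac{rm}{\varepsilon},\ \frac{m\log m}{\varepsilon^2}\Big\}\Big),$$
*with absolute implied constants.*

Since $\mathcal U_r\subseteq\mathcal U_\infty$, this follows from Theorems 2 and 4 below. All other proofs are in the appendices.

## 4 Averaged Tâtonnement

### 4.1 Problem Reformulation

We first bound the cost of projection by a norm of the total request. Put $\kappa=r/(r-1)\le2$. For $r=\infty$, read $\kappa=1$ and $p^{1/r}=\mathbf 1$.

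**Proposition 2 (Cost of projection).** *Let all utilities lie in $\mathcal U_r$, and let $p_1,\dots,p_N\in\mathcal P$ be positive. Let $(b,t)$ be a random pair with $b\sim\mu$ and $t\in[N]$. Suppose that $y_t(b)\ge\varrho_t(b)D_b(p_t)$, where $y$ and $\log\varrho$ are bounded. Then the rule $x(b)=\mathbb E[p_t^{1/r}y_t(b)\mid b]$, with mean $Z$, satisfies*
$$\mathrm{LNW}(\tilde x)\ge\mathbb E\log\tilde u_b(p_t)-\kappa\big(\log\|Z\|_r-\mathbb E\log\varrho_t(b)\big).$$

For example, give every buyer her demand at one price vector $p$ and then project. If $q=p\,\mathbb E_bD_b(p)$ is the aggregate spending, the proposition gives
$$\mathrm{NG}\le\frac1{r-1}\log\sum_jq_j^rp_j^{1-r}.$$
This is the Rényi divergence of order $r$ between spending and prices.

### 4.2 Optimization

Demand can be discontinuous and very large, so we average truncated demands along a trajectory of prices.

**Algorithm 1 (Averaged Tâtonnement).**

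1. Set $p_1=\mathbf 1/m$.
2. For $t=1,\dots,N$, define
$$x_t(b)=(1-\delta)D_b(p_t)+\frac{\delta}{m\,p_t},\qquad y_t(b)=\frac{x_t(b)}{1+\eta_tx_t(b)}.$$
Draw $b_t\sim\mu$, query her demand, and set
$$p_{t+1}=p_t\,\frac{1+\eta_tx_t(b_t)}{1+\eta_t}.$$
3. Return the prices $p=\sum_tw_tp_t$ and the rule $x(b)=\sum_tw_t\,p_t^{1/r}y_t(b)$.

The parameters are as follows.

| | $\delta$ | $\eta_t$ | $w_t$ |
|---|---|---|---|
| $r<\infty$ | $8rm/N$ | $6r/(t+2)$ | $3t(t+1)/\big(N(N+1)(N+2)\big)$ |
| $r=\infty$ | $0$ | $\sqrt{2\log m/(mN)}$ | $1/N$ |

Each training step takes one demand query and $O(m)$ operations. The rule is stored as a list of $N$ price vectors.

**Theorem 2 (Upper bounds).** *If all utilities lie in $\mathcal U_r$, with $r<\infty$ and $N\ge16rm$, then Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{NG}(\tilde x,p)\le220\,\frac{rm}N.$$
*For arbitrary CCNH utilities and every $N\ge1$, Algorithm 1 with $r=\infty$ satisfies*
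$$\mathbb E\,\mathrm{NG}(\tilde x,p)\le\sqrt{\frac{8m\log m}N}.$$

The truncation is chosen so that $1-\eta y=1/(1+\eta x)$. This identity links the requests of the unseen population to the observed price changes, with no uniform convergence argument.

### 4.3 Extracting an Explicit Allocation

Evaluating the rule exactly takes $N$ queries per buyer. For a buyer with a small budget, one randomly chosen term is enough.

**Theorem 3 (One pass).** *Consider a market of $n$ buyers with known budgets. Under either hypothesis of Theorem 2, a randomized algorithm outputs prices and an explicit market-clearing allocation whose expected Nash Gap is at most an absolute constant times the corresponding bound. It uses at most $n+2N$ demand queries, $O(n+N)$ random draws and $O((n+N)m)$ further operations.*

## 5 Limits on the Performance of Learners

### 5.1 A Matching Lower Bound

**Theorem 4 (Lower bound).** *There are absolute constants $c,a_0>0$ with the following property. Let $m\ge2$, $N\ge1$, $\alpha\in[-\infty,1]$ and $r=\max\{2,1-\alpha\}$. For every learner there is a finite $\mathrm{CES}_\alpha$ market with equal budgets in which, with probability at least $c$,*
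$$\mathrm{NG}(\tilde x,p)\ge c\,\min\Big\{1,\ \frac{rm}N,\ \sqrt{\frac{m\log m}N}\Big\}.$$
*If $\alpha\le-a_0$, the same bound holds for $\mathrm{OPT}-\mathrm{LNW}(\tilde x)$.*

The hard markets contain *specialists*, who each want one good, and *generalists*, who want all goods. The learner cannot tell exactly which goods have slightly more specialists. After projection, the generalists are short of those goods.

Prices alone are easier. For losses $f$ with $e^{-f}$ concave on a compact convex subset of $\mathbb R^m$, exponential weights has regret at most $m(1+\log(N+1))$ [13]. This applies to $f=\log\tilde u_b$. Averaging its iterates gives
$$\mathbb E\,\mathrm{LFW}(p)-\inf\mathrm{LFW}\le\frac{m(1+\log(N+1))}N.$$
So in Leontief markets, prices need only $\tilde O(m/\varepsilon)$ samples, while allocations need $\Theta(m\log m/\varepsilon^2)$.

### 5.2 Low-Dimensional Contexts

The experiments of [1] use valuations $v(b,g)=\log(1+e^{\langle b,g\rangle})$ and budgets $\|b\|_2$, with contexts in $\mathbb R^5$. This structure alone does not reduce the sample complexity.

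**Corollary 1.** *With a smaller constant $c$, the Nash Gap bound of Theorem 4 holds for markets with these valuations and budgets and with contexts in $\mathbb R^4$.*

In particular, the bound applies to an allocation network of any size that is trained only through the buyer sampler.

## 6 Conclusions and Future Work

We determined the sample complexity of the Nash Gap up to absolute constants. It is $m/\varepsilon$ for substitutes and mild complements. It then grows linearly in $|\alpha|$, and saturates at $m\log m/\varepsilon^2$ when $|\alpha|$ reaches order $\log m/\varepsilon$.

The algorithm needs an upper bound on $r$, and we do not know the cost of adapting to an unknown $r$. The contexts in Corollary 1 have large norm, so bounded contexts may permit fewer samples. We have not optimized the constants or run experiments. Whether gradient training of a network attains these rates also remains open.

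## Appendix A. Derivation of the Utility Inequalities

This appendix proves Proposition 1. Write $h_u(z)=u(z^{-1/a})^{-a}$.

If $u\in\mathrm{CES}_\alpha$ with $\alpha\ge-a$, then $h_u$ is a multiple of a weighted power mean of exponent $-\alpha/a\le1$, so it is concave. If $u=u_0(u_1,\dots,u_k)$, then $h_u=h_{u_0}(h_{u_1},\dots,h_{u_k})$. Since $h_{u_0}$ is nondecreasing, nesting preserves concavity.

For (1), let $F(z)=\big(u(xz^{-1/a})/u(x)\big)^{-a}$. If $x>0$, then $F(z)=u(x)^ah_u(x^{-a}z)$ is concave. For general $x$, concavity follows by continuity of $u$.

The bundle $xz^{-1/a}$ costs $\langle s,z^{-1/a}\rangle$ at prices $p$. Since $x$ is a demand,
$$F(z)\ge\langle s,z^{-1/a}\rangle^{-a},$$
with equality at $z=\mathbf 1$. The right side is smooth with gradient $s$ at $\mathbf 1$, so every supergradient of $F$ at $\mathbf 1$ equals $s$. Hence $F(z)\le1+\langle s,z-\mathbf 1\rangle=\langle s,z\rangle$. Taking $z=\tau^a$ gives (1).

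For (2), let $\tau=(q/p)^{1/r}$ and $Q=\langle s,(q/p)^{a/r}\rangle$. The bundle $x/\tau$ costs $Q$ at prices $q$. By (1), its utility is at least $\tilde u(p)Q^{-1/a}$. Thus $Q\,\tilde u(q)\ge\tilde u(p)Q^{-1/a}$, which is (2). ∎

## Appendix B. Omitted Proofs

### B.1 Proof of Proposition 2

For $r=\infty$, use $\tilde x\ge x/\|Z\|_\infty$ almost surely, together with homogeneity of $u_b$ and concavity of $\log u_b$.

Let $r<\infty$ and $\pi_t=p_t^{1/r}$. We may assume $Z>0$; otherwise divide by $Z+\epsilon\mathbf 1$ and let $\epsilon\to0$. Concavity gives
$$\mathrm{LNW}(\tilde x)\ge\mathbb E\log u_b\big(\pi_ty_t(b)/Z\big).$$
Fix $(b,t)$ and drop these indices. Apply (1) with $\tau=Z/\pi$, and use $p\,\pi^{-a}=\pi$ and $D\le y/\varrho$:
$$u(\pi y/Z)\ge\varrho\,u(D/\tau)\ge\varrho\,\tilde u(p)\langle\pi D,Z^a\rangle^{-1/a}\ge\varrho^{\kappa}\,\tilde u(p)\langle\pi y,Z^a\rangle^{-1/a}.$$
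Take logarithms and expectations. By Jensen's inequality, $\mathbb E\log\langle\pi y,Z^a\rangle\le\log\langle Z,Z^a\rangle=r\log\|Z\|_r$. ∎

### B.2 Proof of Theorem 2

Since $\langle p_t,x_t(b)\rangle=1$ and $p_tx_t(b)\ge\delta/m$, every $p_t$ is positive, lies in $\mathcal P$, and satisfies $p_t\ge\delta/m$. In both settings $\delta\le1/2$ and $\sum_tw_t=1$.

Write $\mathbb E_t$ for expectation given $b_1,\dots,b_{t-1}$. Define the vectors
$$\pi_t=p_t^{1/r},\qquad \bar y_t=\mathbb E_b\,y_t(b),\qquad \ell_t=\frac{\log(1+\eta_tx_t(b_t))}{\eta_t},\qquad \xi_t=\bar y_t-\ell_t,$$
and the scalars
$$L_t(b)=\sum_j\log(1+\eta_tx_{tj}(b)),\qquad \lambda_t=\mathbb EL_t(b_t),\qquad \Gamma=\sum_tw_t\,\mathbb E_bL_t(b),\qquad \Lambda=\mathbb E\Gamma=\sum_tw_t\lambda_t.$$
Then $\|\pi_t\|_r=1$, and the returned rule has mean $Z=\sum_tw_t\pi_t\bar y_t$.

Apply Proposition 2 with $t\sim w$ independent of $b$ and $\varrho_t(b)=(1-\delta)e^{-L_t(b)}$. Since LFW is convex,
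$$0\le\mathrm{NG}(\tilde x,p)\le\kappa\big(\log\|Z\|_r+\Gamma+2\delta\big).\tag{3}$$

We record two more facts. If $Y\in[0,1)$ is random and $X=\mathbb EY+\log(1-Y)$, then
$$\mathbb Ee^X=e^{\mathbb EY}(1-\mathbb EY)\le1.\tag{4}$$
Conditionally on the past, $Y=\eta_ty_{tj}(b_t)$ gives $X=\eta_t\xi_{tj}$. Also, with $G_t=\sum_j\log p_{tj}$, the price update gives
$$L_t(b_t)\le m\eta_t+G_{t+1}-G_t.\tag{5}$$

**The case $r=\infty$.** Uniform prices maximize $\sum_j\log p_j$, so (5) gives $\Lambda\le m\eta$. For each $j$,
$$\eta\sum_t\ell_{tj}=N\log(1+\eta)+\log(m\,p_{N+1,j})\le N\eta+\log m.$$
Iterating (4) gives $\mathbb E\exp(\eta\sum_t\xi_{tj})\le1$. Hence $\mathbb E\max_j\eta\sum_t\xi_{tj}\le\log m$, and
$$\mathbb E\|Z\|_\infty\le1+\frac{2\log m}{\eta N}.$$
By (3), $\mathbb E\,\mathrm{NG}\le m\eta+2\log m/(\eta N)=\sqrt{8m\log m/N}$.

**The case $r<\infty$.** Let $W_t=\sum_{s\le t}w_s$. The parameters satisfy $\eta_t=2rw_t/W_t$. Using $e^z\ge1+z$ and $\log(1+\eta_t)\le\eta_t$,
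$$\pi_{t+1}=\pi_t\exp\Big(\frac{\eta_t\ell_t-\log(1+\eta_t)}r\Big)\ge\pi_t\Big(1+\frac{2w_t}{W_t}(\ell_t-1)\Big).$$
Multiply by $W_t$ and sum. Since $\sum_tW_t(\pi_{t+1}-\pi_t)=\pi_{N+1}-\sum_tw_t\pi_t$, we obtain
$$2\sum_tw_t\pi_t\ell_t\le\pi_{N+1}+\sum_tw_t\pi_t.\tag{6}$$
We use (6) twice, first to bound $\|Z\|_r$ and then to bound $\Lambda$.

**Lemma 1.** *Let $X,Y$ be as in (4). For all $U\in\mathbb R$ and $\gamma>0$,*
$$\mathbb E\,(U+\gamma X/r)_+^r\le U_+^r+\tfrac e2\,\gamma^r\,\mathbb EY^2.$$

*Proof.* If $U\ge\gamma$, the left side is at most
$$U^r\,\mathbb Ee^{(\gamma/U)X}\le U^r(\mathbb Ee^X)^{\gamma/U}\le U^r.$$
If $U<\gamma$, use $X\le X':=\mathbb EY-Y$. Here $|X'|\le1$, $\mathbb EX'=0$ and $\mathbb EX'^2\le\mathbb EY^2$. On $(-\infty,\gamma(1+1/r)]$, the derivative of $z\mapsto z_+^r$ is Lipschitz with constant $er^2\gamma^{r-2}$. Taylor's inequality at $U$, with increment $\gamma X'/r$, gives the claim. ∎

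**Lemma 2.** $\mathbb E\|Z\|_r\le1+\frac e2\Lambda$.

*Proof.* Put $V_t=\sum_{s\le t}w_s\pi_s(1+2\xi_s)$ and $M_t=(\mathbb E\|(V_t)_+\|_r^r)^{1/r}$. By (6), $0\le2Z\le\pi_{N+1}+V_N$. It therefore suffices to show $M_N\le1+e\Lambda$.

Apply Lemma 1 conditionally in coordinate $j$, with $U=V_{t-1,j}+w_t\pi_{tj}$, $\gamma=W_t\pi_{tj}$ and $Y=Y_j:=\eta_ty_{tj}(b_t)$. Then $U+\gamma X/r=V_{tj}$ and $\gamma^r=W_t^rp_{tj}$. Since $\langle p_t,y_t(b_t)\rangle\le1$ and $Y_j\le-\log(1-Y_j)$,
$$\sum_jp_{tj}Y_j^2\le\eta_t\max_jY_j\le\eta_tL_t(b_t).$$
Summing over $j$ and using Minkowski's inequality gives
$$M_t^r\le(M_{t-1}+w_t)^r+\tfrac e2W_t^r\eta_t\lambda_t=(M_{t-1}+w_t)^r+rW_t^{r-1}\,e\,w_t\lambda_t.$$
For $A\ge W_t$ and $z\ge0$ we have $A^r+rW_t^{r-1}z\le(A+z)^r$. Induction from $M_0=0$ now gives $M_t\le W_t+e\sum_{s\le t}w_s\lambda_s$. ∎

**Lemma 3.** $\Lambda+\delta\le46\,rm/N$.

*Proof.* Let $q$ minimize LFW over the compact set $\{p\in\mathcal P:p\ge\delta/m\}$, which contains every $p_t$. We have $\ell_t\ge y_t(b_t)\ge\varrho_t(b_t)D_{b_t}(p_t)$. By (2),
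$$\langle q^{a/r},\pi_t\ell_t\rangle\ge\varrho_t(b_t)\big(\tilde u_{b_t}(p_t)/\tilde u_{b_t}(q)\big)^{a/r}.$$
Jensen's inequality and $\mathrm{LFW}(p_t)\ge\mathrm{LFW}(q)$ give
$$\mathbb E_t\langle q^{a/r},\pi_t\ell_t\rangle\ge(1-\delta)e^{-\mathbb E_tL_t(b_t)}\ge1-\delta-\mathbb E_tL_t(b_t).$$

Put $H_t=\|\sqrt{p_t}-\sqrt q\|_2$. The weighted AM–GM inequality gives $q_j^{a/r}\pi_{tj}\le(1-\frac2r)q_j+\frac2r\sqrt{q_jp_{tj}}$. Hence $\langle q^{a/r},\pi_t\rangle\le1-H_t^2/r$. Taking the inner product of (6) with $q^{a/r}$, and then expectations, yields
$$\mathbb E\Big[H_{N+1}^2+\sum_tw_tH_t^2\Big]\le2r(\Lambda+\delta).\tag{7}$$

Next let $w_t'=w_t-w_{t-1}\ge0$, with $w_0=0$. Direct calculation gives $\sum_tw_t\eta_t\le9r/N$ and $\sum_t(w'_t)^2/w_t\le12/N^2$. Summing (5) by parts,
$$\Lambda\le\frac{9rm}N+\mathbb E\sum_tw_t'(G_{N+1}-G_t).$$
By $\log z\le2(\sqrt z-1)$ and the price floor,
$$G_{N+1}-G_t\le2\sum_j\frac{|\sqrt{p_{N+1,j}}-\sqrt{p_{tj}}|}{\sqrt{\delta/m}}\le\frac{2m}{\sqrt\delta}(H_{N+1}+H_t).$$
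The Cauchy–Schwarz inequality and (7) now give
$$\Lambda\le\frac{9rm}N+\frac{2m}{\sqrt\delta}\cdot\frac{\sqrt{12}}N\cdot\sqrt{4r(\Lambda+\delta)}=\frac{9rm}N+\sqrt{\frac{24m}N(\Lambda+\delta)}.$$
Write $\Lambda+\delta=S\,rm/N$. Since $r\ge2$, we get $S\le17+\sqrt{12S}\le23+S/2$. Thus $S\le46$. ∎

By (3) and Lemmas 2 and 3,
$$\mathbb E\,\mathrm{NG}\le2\big((1+\tfrac e2)\Lambda+2\delta\big)\le(2+e)\cdot46\,\frac{rm}N\le220\,\frac{rm}N.\qquad∎$$

### B.3 Proof of Theorem 3

Run Algorithm 1. Split buyer $i$ into $\lceil NB_i\rceil$ equal pieces. There are at most $n+N$ pieces, and piece $k$ has budget $\omega_k\le1/N$. Each piece independently draws $t\sim w$ and requests $\pi_ty_t'(b)$ per unit of budget, where
$$y'_t(b)=\frac{x_t(b)}{1+4\eta_tx_t(b)}.$$
Project these requests, merge each buyer's pieces, and output the prices of Algorithm 1. The resource bounds are immediate.

Write $\mathbb E'$ for expectation given the training run, and $Z'$ for the total request. Apply Proposition 2 to the pair $(b,t)$ of a piece chosen by budget, with $\varrho_t(b)=(1-\delta)e^{-4L_t(b)}$. Averaging over the draws gives
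$$\mathbb E'\,\mathrm{NG}\le\kappa\big(\mathbb E'\|Z'\|_r-1+4\Gamma+2\delta\big).\tag{8}$$
Put $Y'=\eta_ty'_{tj}(b)\in[0,1/4]$. Since $(1+z)(1+7z)\le(1+4z)^2$,
$$y'_{tj}(b)(1+3Y')\le y_{tj}(b).\tag{9}$$

Suppose $r=\infty$. Independence, (9), and $e^z\le1+z+z^2$ on $[0,1]$ give $\mathbb E'e^{\eta NZ'_j}\le e^{\eta NZ_j}$. Hence $\mathbb E'\|Z'\|_\infty\le\|Z\|_\infty+\log m/(\eta N)$. By (8) and Appendix B.2, the expected gap is at most $3\log m/(\eta N)+4m\eta$, as required.

Suppose $r<\infty$. Fix $j$ and write $Z_j'=\sum_kX_k$, where the contributions $X_k=\omega_k\pi_{tj}y'_{tj}(b)$ of the pieces are independent. Since $N\eta_t\ge r$, we have $X_k\le\pi_{tj}Y'/r$.

Let $A_j=(\mathbb E'(Z'_j)^r)^{1/r}$. Conditioning on piece $k$ and applying Minkowski's inequality in $L^{r-1}$ gives
$$A_j^r=\sum_k\mathbb E'\big[X_k(Z_j')^{r-1}\big]\le\sum_k\mathbb E'\big[X_k(A_j+X_k)^{r-1}\big].$$
By the mean value theorem,
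$$(A_j+X_k)^{r-1}\le A_j^{r-1}+eY'\max\{A_j,\pi_{tj}\}^{r-1}\le A_j^{r-1}(1+3Y')+3Y'\pi_{tj}^{r-1}.$$
Sum over $j$, using (9), $\langle p_t,y'_t(b)\rangle\le1$, $Y'\le L_t(b)$ and Hölder's inequality. This gives
$$\|A\|_r^r\le\|A\|_r^{r-1}\|Z\|_r+3\Gamma.$$
So $\|A\|_r\le\max\{1,\|Z\|_r+3\Gamma\}$. By (3), $1\le\|Z\|_r+\Gamma+2\delta$. Therefore
$$\mathbb E'\|Z'\|_r\le\|A\|_r\le\|Z\|_r+3\Gamma+2\delta.$$
By (8) and Lemmas 2 and 3, the expected gap is $O(\Lambda+\delta)=O(rm/N)$. ∎

### B.4 Proof of Theorem 4

Fix $\Delta\in(0,1]$ and $\theta\in\{0,1\}^m$. Specialist $j$ has utility $x_j$ and mass $1+\Delta\theta_j$. The generalist has utility $(\frac1m\sum_jx_j^\alpha)^{1/\alpha}$. Her mass is either $0$ or $m$, as specified below. Let $\mu_\theta$ be the normalized distribution of these types.

We take $\theta$ uniformly at random. Averaging then gives a fixed bad $\theta$. Lowering $\Delta$ slightly to a rational number changes only the constants below. Each $\mu_\theta$ is then a finite market with equal budgets.

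For an integer $2\le K\le m$, fix $\lfloor m/K\rfloor$ disjoint blocks of $K$ goods. Given scores $\zeta^0\in[-\infty,\infty]^m$, call a block *bad* if it contains a good $j$ with $\theta_j=1$ and at least $K/8$ goods $k$ with $\theta_k=0$ and $\zeta_k^0\le\zeta_j^0$.

**Lemma 4.** *There are absolute constants $c_1\in(0,1)$ and $C\in\mathbb N$ with the following property. Put $\nu=C\lceil N/m\rceil$ and suppose $\nu\Delta^2\le2\log K$. If $\zeta^0$ is any randomized function of $N$ samples from $\mu_\theta$, then with probability at least $c_1$ the bad blocks contain at least $c_1m$ goods.*

*Proof.* First suppose that each type is observed an independent Poisson number of times, with mean $\nu$ times its mass. The count of specialist $j$ then has law $P_{\theta_j}$, where $P_0=\mathrm{Poi}(\nu)$ and $P_1=\mathrm{Poi}(\nu(1+\Delta))$. For $k\ge\nu$,
$$P_1(k)/P_0(k)=e^{-\nu\Delta}(1+\Delta)^k\ge e^{-\nu\Delta^2/2}\ge1/K.$$
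Let $Q$ be $P_0$ conditioned on $\{k\ge\nu\}$. The integer $\nu$ is a median of $P_0$, so $Q\le2P_0$. Thus the joint law of $\theta_j$ and its count dominates the measure $\frac14\,\mathrm{Ber}(1/K)\otimes Q$.

We can therefore generate these pairs independently as follows. With probability $1/4$, good $j$ is *hidden* and its pair is drawn from $\mathrm{Ber}(1/K)\otimes Q$. Otherwise the pair is drawn from the normalized remainder.

Condition on the hidden set, all counts, the bits of the other goods and the learner's randomness. Then $\zeta^0$ is fixed, and the hidden bits are independent $\mathrm{Ber}(1/K)$.

Suppose a block has $h\ge\max\{2,K/4\}$ hidden goods. It is bad if exactly one hidden bit is $1$ and that good is among the $\lfloor h/2\rfloor$ hidden goods of highest score. This has conditional probability
$$\lfloor h/2\rfloor\,\frac1K\Big(1-\frac1K\Big)^{h-1}\ge\frac1{12e}.$$
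The event $h\ge\max\{2,K/4\}$ has probability bounded below by an absolute constant, because that probability is positive for each $K\ge2$ and tends to $1/2$.

The blocks cover at least half of the goods. So the fraction of goods in bad blocks has expectation at least $3c_1$, for an absolute $c_1>0$ that does not depend on $C$. This fraction is then at least $c_1$ with probability at least $2c_1$.

Finally, given $\theta$, the total count is Poisson with mean at least $CN$. For $C\ge4/c_1$, Chebyshev's inequality shows that it is below $N$ with probability at most $c_1$. Order the observations at random and give the learner the first $N$, adding fresh samples if there are too few. This produces $N$ independent samples from $\mu_\theta$ and loses probability at most $c_1$. ∎

Put $c_2=c_1/384$ and $a_0=1/c_2$. Note that $1/\nu\ge\min\{1,m/N\}/(2C)$.

**The case $\alpha>-a_0$.** Give the generalist mass $0$. This reduces the problem to the classical one of estimating a distribution. Assigning each good to its specialist shows that
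$$\mathrm{NG}\ge\mathrm{LFW}(p)-\mathrm{OPT}=\mathrm{KL}(\mu_\theta\,\|\,p).$$
Apply Lemma 4 with $K=2$, $\Delta=\nu^{-1/2}$ and $\zeta^0=-p$. A bad block $\{j,k\}$ has $p_j\le p_k$ but $\mu_\theta(j)-\mu_\theta(k)\ge\Delta/(2m)$. Hence $\|\mu_\theta-p\|_1\ge c_1\Delta/4$ with probability at least $c_1$. Pinsker's inequality gives $\mathrm{NG}\ge c_1^2/(32\nu)$. This suffices because $r\le1+a_0$.

**The case $\alpha\le-a_0$.** Give the generalist mass $m$, and put $a=-\alpha=r-1$, which may be infinite.

Consider any rule. If no type requests a good, change all requests for it to $1$; this does not change the projection. Let $f_j$ be the share of good $j$ that specialist $j$ would receive after projection under $\theta=0$. It depends only on the rule.

Under $\theta$, the mass-weighted total request for good $j$ grows by a factor of at least $1+\Delta\theta_jf_j$. So the shares of good $j$ held by its specialist and by the generalist are at most
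$$\frac{(1+\Delta\theta_j)f_j}{1+\Delta\theta_jf_j}\qquad\text{and}\qquad\frac{1-f_j}{1+\Delta\theta_jf_j}.$$
Define
$$\zeta^0_j=\tfrac12\log\frac{f_j}{1-f_j},\qquad d=\tfrac12\log(1+\Delta)\ge\frac\Delta4,\qquad\zeta=\zeta^0+d\,\theta.$$
If some $f_j$ is $0$ or $1$, some type has utility $0$ and the loss is infinite. Otherwise the two bounds on the shares equal $e^{\zeta_j}/(2\cosh\zeta_j)$ and $e^{-\zeta_j}/(2\cosh\zeta_j)$.

For $S\subseteq[m]$, put
$$\Psi_S=\frac1a\log\Big(\frac1{|S|}\sum_{j\in S}e^{a\zeta_j}\Big)-\frac1{|S|}\sum_{j\in S}\zeta_j\ \ge0,$$
where the first term is $\max_{j\in S}\zeta_j$ if $a=\infty$. Compare with the allocation that splits each good equally between its specialist and the generalist. The total mass is at most $3m$, and the generalist's share is at most $e^{-\zeta_j}/2$. Therefore
$$3\big(\mathrm{OPT}-\mathrm{LNW}(\tilde x)\big)\ge\Psi_{[m]}+\frac1m\sum_j\big[(1+\Delta\theta_j)\log\cosh\zeta_j-\Delta\theta_j\zeta_j\big].$$
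For $0\le s<1$,
$$\sup_z\,(sz-\log\cosh z)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s)\le s^2.$$
So each bracket is at least $-\Delta^2$. Concavity of the logarithm and $\Psi_S\ge0$ then give
$$3\big(\mathrm{OPT}-\mathrm{LNW}(\tilde x)\big)\ge\sum_{S\text{ bad}}\frac{|S|}m\Psi_S-\Delta^2.\tag{10}$$

In a bad block, at least one eighth of the coordinates of $\zeta$ lie at least $d$ below the largest one. Hence
$$\Psi_S\ge\frac\Delta{32}-\frac{\log K}a.\tag{11}$$
If $K=2$, the inequality $\log\cosh z\ge\frac13\min\{z^2,z\}$ for $z\ge0$ also gives
$$\Psi_S\ge\frac{\log\cosh(ad/2)}a\ge\frac{\min\{a\Delta^2,\Delta\}}{192},\tag{12}$$
where the middle term is $d/2$ if $a=\infty$.

Let $\epsilon=\min\{1,\ a/\nu,\ \sqrt{\log m/\nu}\}$. This is at least an absolute constant times the minimum in the theorem. We choose $\Delta$ and $K$ in two ways, each satisfying the hypothesis of Lemma 4.

*Suppose $\nu(c_2\epsilon)^2\ge1$.* Take $\Delta=c_2\epsilon$ and $K=\lceil e^{\nu\Delta^2/2}\rceil$. Then $2\le K\le\lceil\sqrt m\rceil\le m$, and $\log K\le2\nu\Delta^2\le2c_2a\Delta$. By (11), every bad block has $\Psi_S\ge\Delta/64$. With probability at least $c_1$, the right side of (10) is at least
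$$c_1\Delta/64-\Delta^2\ge5c_2\Delta\ge c_2^2\epsilon.$$

*Suppose $\nu(c_2\epsilon)^2<1$.* Take $\Delta=c_2/\sqrt\nu$ and $K=2$. Since $a\ge1/c_2$ and $\Delta\le c_2$, we have $\Delta^2\le c_2\min\{a\Delta^2,\Delta\}$. By (12), with probability at least $c_1$, the right side of (10) is at least
$$2c_2\min\{a\Delta^2,\Delta\}-\Delta^2\ge c_2\min\{a\Delta^2,\Delta\}\ge c_2^3\epsilon.$$

Both choices bound $\mathrm{OPT}-\mathrm{LNW}(\tilde x)$ from below, and hence also the Nash Gap. ∎

### B.5 Proof of Corollary 1

Let $\phi_j=2\pi j/m$. Give good $j$, specialist $j$ and the generalist the contexts
$$g_j=(\cos\phi_j,\sin\phi_j,1,0),\qquad b_j=\pm T\big(\cos\phi_j,\sin\phi_j,-\cos(\pi/m),0\big),\qquad b_0=(0,0,0,\|b_1\|_2).$$
Use the plus sign for $\alpha\ge0$ and the minus sign for $\alpha<0$. All budgets are equal. The generalist values all goods equally, so her utility is the one in Appendix B.4.

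Let $u_j^T$ be the normalized utility of context $b_j$, and let $T\to\infty$. For finite $\alpha$, it is a power mean with weights proportional to $v(b_j,g_k)^\alpha$. For $\alpha=0$ the weights are proportional to $v(b_j,g_k)$, as in [1]. In either case the weight of good $j$ tends to $1$. For $\alpha=-\infty$, it is $\min_kx_k\,v(b_j,g_k)/v(b_j,g_j)$, and the ratios with $k\ne j$ tend to infinity.

In all cases $u_j^T(x)\to x_j$ for every $x>0$. Also $u_j^T(x)\le x_j+o(1)$ uniformly on bounded sets. For finite $\alpha$, this holds because a power mean of exponent at most $1$ is at most the arithmetic mean.

Let $e_j$ be the $j$-th unit vector. Testing the bundle $e_j+s\mathbf 1$, for arbitrarily small fixed $s>0$, gives $1/\tilde u_j^T(p)\le p_j+o(1)$ uniformly on $\mathcal P$.

Every type in these markets has probability at least $1/(3m)$, so projected bundles are bounded by $3m$. Moreover,
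$$e^{-\mathrm{NG}}=\prod_b\big(u_b(\tilde x(b))/\tilde u_b(p)\big)^{\mu_\theta(b)}.$$
Hence the gap $\mathrm{NG}^T$ in the contextual market satisfies $e^{-\mathrm{NG}^T}\le e^{-\mathrm{NG}}+o(1)$, uniformly over $\theta$ and all outputs. For fixed $T$, a sampled context reveals exactly the buyer's type, as in Appendix B.4. Taking $T$ large therefore transfers Theorem 4 with $c/2$ in place of $c$. ∎
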